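\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\bD}{\mathbf D}
\newcommand{\KL}{\mathrm{KL}}

\title{Finite-Time Blow-up of Continuous Policy and Value Iteration under Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous policy-value iteration solves an entropy-regularized control problem by running a Langevin sampler at each state while the value function evolves. We prove that, when the diffusion coefficient is controlled, the iteration can become singular in finite time in every state dimension $d\ge3$. In our example the drift is zero, the reward is $-|u|^2/2$, and the diffusion matrix is smooth, independent of the state and arbitrarily close to a constant. The optimal value function is constant, and the initial policy is Gaussian with a smooth mean. The value iterates increase, but their Hessian blows up and the policy becomes discontinuous in the state. This happens for every discount rate and every speed of the value update, including exact evaluation, which gives the Wasserstein policy gradient flow. With the step size normalized by the Hessian, the iteration runs forever and converges to a strictly suboptimal value.
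\end{abstract}

\medskip\noindent\textbf{Keywords.} Hamilton-Jacobi-Bellman equation; Relaxed control; Langevin dynamics; Wasserstein policy gradient; Controlled diffusion; Finite-time singularity.

\medskip\noindent\textbf{MSC codes.} 93E20, 35B44, 60H10

\section{Introduction}

In the entropy-regularized formulation of stochastic control \cite{WZZ}, the optimal policy is the Gibbs distribution of the Hamiltonian, evaluated at the optimal value function. Policy iteration alternates between evaluating a policy and replacing it by such a distribution. Its convergence for drift control is proved in \cite{HWZ,MWZ,TWZ}. Control of the diffusion coefficient is harder, because the policy then depends on the Hessian of the value function and feeds back into the leading coefficient of the evaluation equation. This case is treated in \cite{TWZ} for weakly controlled diffusion and large discount rate, and more recently, on a finite horizon, in \cite{Miao,DWYZ}. Gradient flows for control problems are studied under convexity or regularity hypotheses in \cite{SS,ZL}.

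Feng and Wang \cite{FW} proposed a continuous iteration that needs neither exact evaluation nor exact Gibbs sampling. At each state a Langevin diffusion follows the current Hamiltonian, and the value function is updated at the same time by a forward equation. A main attraction of the method is that it allows controlled diffusion. They derive policy improvement and convergence under regularity hypotheses on the iterates, and an exponential rate under a monotonicity condition. They also state a global existence result with uniform $C^{2,\alpha}$ bounds. The method has since been given a grid-free implementation \cite{FW2} and a version for classical controls \cite{FSW}. With exact evaluation it becomes the Wasserstein policy gradient flow, which is globally well posed and exponentially convergent for discounted Markov decision processes \cite{ZGL} and for a linear-quadratic model \cite{ZGL2}. These results suggest that smooth data, uniform ellipticity and positive temperature should be enough for global regularity and convergence.

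We show that they are not. For $d\ge3$, Theorem \ref{thm:main} gives a smooth, uniformly elliptic problem on which the Hessian of the value iterate becomes infinite in finite iteration time. The control problem itself has no difficulty: its coefficients do not depend on the state, its value function is constant, and its optimal policy is a centered Gaussian. Weak dependence of the diffusion on the control, a large discount rate and a fast value update do not prevent the singularity. To our knowledge, this is the first example of finite-time loss of regularity for a policy improvement flow in uniformly elliptic stochastic control. It also shows that the global existence statement in \cite{FW} cannot hold in its intended generality (Section \ref{sec:FW}).

The singularity comes from a pattern that reproduces itself on smaller and smaller scales. Suppose that the samplers at states $|x|\gg\ell$ have left their initial position and have changed the diffusion matrix by an amount depending on the direction of $x$. The second spherical harmonic of this change multiplies $v_{33}$ by a fixed factor on each dyadic scale. The third harmonic produces off-diagonal second derivatives proportional to $x/\ell$ near the origin. These push the remaining samplers along the same route, each in its own direction, so that $\ell$ decreases. The speed of the samplers is proportional to the Hessian, and infinitely many scales are crossed in finite time. The accumulation of a second harmonic across scales is familiar from the Euler equations \cite{KS,El}, and the idea of designing an equation to carry a self-replicating cascade is borrowed from \cite{Tao}. The difficulty specific to our setting is the Langevin noise, which rules out creating small scales by holding the controls at an unstable equilibrium. The information about the position has to be regenerated through the value function.

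The example is specially constructed and has a discrete symmetry. We make no claim about generic data, about $d\le2$, or about weak continuation after the singular time.

Section \ref{sec:problem} describes the control problem, and Section \ref{sec:iteration} gives the iteration and the main theorem. Local well-posedness is proved in Section \ref{sec:local}. We build the diffusion coefficient in Section \ref{sec:construction} and prove blow-up in Section \ref{sec:blowup}. Section \ref{sec:examples} treats a state-independent initial policy and adaptive step sizes.

\section{Relaxed Stochastic Control Problem}\label{sec:problem}

Let $x\in\R^d$ be the state and $u\in\R^n$ the control. Given a drift $b$, a diffusion matrix $a=\frac12\sigma\sigma^\top$ and a reward $f$, we write $\tilde b,\tilde a,\tilde f$ for their averages in $u$ under a density $\pi$. As in \cite{WZZ,FW}, the state and the objective are
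\[
dX_t=\tilde b(X_t,\pi_t)\,dt+\big(2\tilde a(X_t,\pi_t)\big)^{1/2}dW_t,\qquad
J(x,\pi)=\E\int_0^\infty e^{-\beta t}\Big(\tilde f(X_t,\pi_t)-\lambda\int\pi_t\ln\pi_t\,du\Big)dt,
\]
with $X_0=x$ and $\beta,\lambda>0$. The value function is $V=\sup_\pi J(\cdot,\pi)$, and the Hamiltonian is
\[
\mathbf H(x,u,Dv,D^2v)=f(x,u)+b(x,u)\cdot Dv+a(x,u):D^2v .
\]
We only need the following models. The small constant $\varepsilon_d\in(0,\frac12)$ is fixed in Section \ref{sec:local}.

\begin{assumption}\label{ass:model}
The control is $u=(z,u_4)\in\R^3\times\R$, and $b=0$, $f=-|u|^2/2$. The matrix $a$ depends only on $z$, with $a-I\in C_c^\infty(\R^3)$ and $\|a-I\|_\infty\le\varepsilon_d$.
\end{assumption}

Let $\pi^*=\mathcal N(0,\lambda I)$. The regularized running reward of a density $\pi$ equals $\lambda\ln\int e^{-|u|^2/2\lambda}du-\lambda\KL(\pi|\pi^*)$. Hence $\pi^*$ is optimal at every state, and $V=\frac\lambda\beta\ln\int e^{-|u|^2/2\lambda}du$ is constant.

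\section{Policy and Value Iterations}\label{sec:iteration}

Let $\tau\ge0$ be the iteration time and let $\varsigma\ge0$. We consider
\begin{align}
du^x_\tau&=\nabla_u\mathbf H(x,u^x_\tau,Dv^\tau(x),D^2v^\tau(x))\,d\tau+\sqrt{2\lambda}\,dB_\tau,
\qquad \pi_\tau(x)=\mathrm{Law}(u^x_\tau),\label{eq:policy}\\
\varsigma\,\partial_\tau v^\tau(x)&=\int\big(\mathbf H(x,u,Dv^\tau,D^2v^\tau)-\lambda\ln\pi_\tau(x,u)\big)\pi_\tau(x,u)\,du-\beta v^\tau(x),\label{eq:value}
\end{align}
with $\pi_0(x)=\mathcal N(U(x),\lambda I)$ and $v^0=J(\cdot,\pi_0)$. Here $U=(\underline U,U_4)$ belongs to $C_b^\infty(\R^d;\R^3\times\R)$, and $v^0$ is the bounded function for which the right side of \eqref{eq:value} vanishes at $\tau=0$.

For $\varsigma=1$ this is the iteration of \cite[(3.1) and Lemma 3.4]{FW}. For $\varsigma=0$ we have $v^\tau=J(\cdot,\pi_\tau)$, and \eqref{eq:policy} is the Wasserstein policy gradient flow. We write $\tilde a^\tau(x)=\E\,a(u^x_\tau)$.

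\begin{definition}
A solution of \eqref{eq:policy}--\eqref{eq:value} is regular on $[0,T]$ if $v$, $Dv$ and $D^2v$ are bounded and continuous on $[0,T]\times\R^d$.
\end{definition}

In the next statement $\underline x=(x_1,x_2,x_3)$, and subscripts on $v$ denote derivatives.

\begin{theorem}[Finite-time blow-up]\label{thm:main}
Let $d\ge3$, $k\in\mathbb N$ and $\varepsilon,\bar\lambda>0$. There is a model satisfying Assumption \ref{ass:model}, with $\|a-I\|_{C^k}\le\varepsilon$, which has the following property. For all $\beta>0$, $\lambda\in(0,\bar\lambda]$ and $\varsigma\ge0$ there exist $U\in C_b^\infty$ and $T_*\in(0,\varepsilon)$ such that \eqref{eq:policy}--\eqref{eq:value} has a unique regular solution on $[0,T]$ for each $T<T_*$, and none on $[0,T_*]$. Moreover, for some $c>0$:
\begin{enumerate}
\item[(i)] $v^\tau_{33}(0)\ge c\,(T_*-\tau)^{-3/4}$, and $\int_0^{T_*}v^\tau_{33}(0)\,d\tau=\infty$.
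\item[(ii)] As $\tau\uparrow T_*$, $v^\tau$ increases to a function $v^{T_*}\le V-1$. This function is $C^2$ on $\{\underline x\ne0\}$, and $v^{T_*}_{33}(x)\ge c|\underline x|^{-c}$ for $0<|\underline x|\le c$.
\item[(iii)] On $\{\underline x\neq0\}$, $\tilde a^\tau$ converges to a function that has no limit at the origin.
\end{enumerate}
\end{theorem}

We first normalize. Given $L\ge1$, replace $u$ by $u/L$, the matrix $a$ by $a(L\,\cdot)$, the state $x$ by $\sqrt\beta x$, and $v$ by $\beta L^{-2}(v-V)$. Then $(\beta,\lambda,\varsigma)$ becomes $(1,\lambda/L^2,\varsigma/\beta)$. The fourth control coordinate is independent of the others and has law $\mathcal N(e^{-\tau}U_4,\lambda)$. Let $Z^x_\tau$ denote the first three, and let $G$ be a standard Gaussian vector independent of $B$. The system becomes
\begin{align}
dZ^x_\tau&=\big[\nabla_z\big(a:D^2v^\tau(x)\big)(Z^x_\tau)-Z^x_\tau\big]d\tau+\sqrt{2\lambda}\,dB_\tau,
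\qquad Z_0^x=\underline U(x)+\sqrt\lambda\,G,\label{eq:Z}\\
\varsigma\,\partial_\tau v&=\tilde a:D^2v-v-E-\tfrac12e^{-2\tau}U_4^2,
\qquad E=\lambda\KL\big(\mathrm{Law}(Z^x_\tau)\,\big|\,\mathcal N(0,\lambda I)\big).\label{eq:v}
\end{align}
We use the same $G$ and $B$ for all $x$, which does not affect the laws.

It suffices to construct $a$ with $\|a-I\|_\infty$ arbitrarily small, and $\lambda_0>0$, such that \eqref{eq:Z}--\eqref{eq:v} blows up for all $\lambda\le\lambda_0$ and $\varsigma\ge0$. Undoing the normalization with $L$ large then gives the $C^k$ bound and covers all temperatures up to $\bar\lambda$.

\section{Local Well-Posedness of the Coupled Policy--Value Dynamics}\label{sec:local}

Throughout, $\alpha=0.9$ and $\alpha'=0.95$. We start with the sampler at a single state.

\begin{lemma}\label{lem:sampler}
Let $Z$ solve \eqref{eq:Z} with $D^2v^\tau(x)$ replaced by a bounded measurable path $M(\tau)$. Suppose that $\|(a-I):M(\tau)\|_{C^3(\R^3)}\le K$ on $[0,T]$, where $K\ge1$. Then on $[0,T]$, for any two such processes,
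\begin{equation}\label{eq:entropy}
0\le E\le C\sqrt K,\qquad |E-E'|\le C\sqrt K\,\big(\E|Z-Z'|^2\big)^{1/2}.
\end{equation}
Also $\tilde a$ and $E$ are Lipschitz in $\tau$, and $\mathcal J:=\partial_\tau\tilde a:M-\partial_\tau E$ satisfies $0\le\mathcal J\le CK^2$. The constant $C$ depends only on $\lambda$, the support of $a-I$ and $\|\underline U\|_\infty$.
\end{lemma}

\begin{proof}
If $a=I$ outside $B_r$, It\^o's formula for $(|Z|-r)_+^2$ gives $\E|Z|^2\le C$. Let $F$ be the drift of $Z$, let $\varpi$ be its density, and let $\mathcal I=\int|\nabla\ln\varpi|^2\varpi$. The initial density is Gaussian and all derivatives of $F$ are bounded. The usual Fisher information identity reads
\[
\frac{d\mathcal I}{d\tau}=-2\int\Big(\lambda|D^2\ln\varpi|^2+\nabla\ln\varpi\cdot DF\,\nabla\ln\varpi+\nabla\ln\varpi\cdot\nabla\operatorname{div}F\Big)\varpi .
\]
Since $\mathcal I=-\int(\Delta\ln\varpi)\varpi$, the right side is at most $-\frac23\lambda\mathcal I^2+CK(\mathcal I+1)$. Thus $\mathcal I\le CK$.

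By displacement convexity of the entropy (the HWI inequality \cite{OV} for Lebesgue measure),
\[
\Big|\int\varpi\ln\varpi-\int\varpi'\ln\varpi'\Big|\le\max(\mathcal I,\mathcal I')^{1/2}\,\mathcal W_2(\varpi,\varpi').
\]
Together with the moment bound, this gives the second estimate in \eqref{eq:entropy}. The first follows by taking $\varpi'=\mathcal N(0,\lambda I)$.

Finally, $\partial_\tau\varpi=-\operatorname{div}(\varpi\mathsf v)$ with $\mathsf v=F-\lambda\nabla\ln\varpi$. Hence $\partial_\tau\tilde a=\int\nabla a\cdot\mathsf v\,\varpi$ and $\partial_\tau E=\int(z+\lambda\nabla\ln\varpi)\cdot\mathsf v\,\varpi$. Both are bounded, and $\mathcal J=\int|\mathsf v|^2\varpi\le CK^2$.
\end{proof}

We use two linear estimates for $\varsigma\partial_\tau\phi=\tilde a:D^2\phi-\phi+g$ on $[0,T]\times\R^d$. Put $\|g\|_*=\sup_{x_0}\|g\|_{L^6((0,T)\times B_1(x_0))}$. If $\|\tilde a-I\|_\infty\le\varepsilon_d$, then
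\begin{align}
\sup_\tau\|\phi\|_{C^{2,\alpha'}}&\le C\|\phi(0)\|_{C^{2,\alpha'}}+C\sup_\tau\big(\|g\|_{C^{\alpha'}}+[\tilde a]_{C^{\alpha'}}\|D^2\phi\|_\infty\big),\label{eq:schauder}\\
\|\phi\|_*+\|D^2\phi\|_*+\varsigma\|\partial_\tau\phi\|_*&\le C\|g\|_*\qquad\text{if }\varsigma\phi(0)=0 .\label{eq:Lp}
\end{align}
For $\tilde a=I$ these are the Schauder and $L^p$ estimates \cite{Lo,Kr}, the latter applied to $\phi\exp(-c\sqrt{1+|x-x_0|^2})$ with $c$ small. By rescaling time, their constants do not depend on $\varsigma$ or $T$. We fix $\varepsilon_d$ so small that the term $(\tilde a-I):D^2\phi$ can be absorbed. The same references give solvability of the linear equation.

\begin{proposition}\label{prop:local}
Under Assumption \ref{ass:model} there is $T_*\in(0,\infty]$ such that \eqref{eq:Z}--\eqref{eq:v} has a regular solution on $[0,T]$ exactly when $T<T_*$. The solution is unique. On each such interval, $v^\tau$ is bounded in $C^{2,\alpha'}$ and continuous in $C^{2,\alpha}$. If $T_*<\infty$, then $\sup_{\tau<T_*}\|D^2v^\tau\|_\infty=\infty$.
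\end{proposition}

\begin{proof}
Let $\mathcal K$ be the set of measurable matrix fields $M$ with $\sup_{\tau\le T}\|M\|_{C^{\alpha'}}\le K$. It is complete for $\|\cdot\|_*$. Given $M\in\mathcal K$, solve \eqref{eq:Z} with $M$ in place of $D^2v$, and then solve the linear equation \eqref{eq:v}. The noise cancels in differences, so
\begin{equation}\label{eq:Zholder}
[Z_\tau]_{C^{\alpha'}}\le Ce^{C\tau\|M\|_\infty}\Big(1+\int_0^\tau[M]_{C^{\alpha'}}\Big)\quad\text{a.s.}
\end{equation}
For $KT\le1$, Lemma \ref{lem:sampler} gives $\|\tilde a\|_{C^{\alpha'}}\le C$ and $\|E\|_{C^{\alpha'}}\le C\sqrt K$. By \eqref{eq:schauder}, interpolation and the maximum principle, $\|v\|_{C^{2,\alpha'}}\le C\sqrt K$. So $M\mapsto D^2v$ maps $\mathcal K$ to itself when $K$ is large.

For two inputs we have $|Z_\tau^x-Z'^x_\tau|\le C\int_0^\tau|M-M'|(\cdot,x)$. Thus \eqref{eq:entropy} and \eqref{eq:Lp} yield $\|D^2v-D^2v'\|_*\le C_KT\|M-M'\|_*$, and the map is a contraction for small $T$. This estimate uses only sup bounds on the Hessians, so it also gives uniqueness of regular solutions. Since $\tilde a$ and $E$ are Lipschitz in $\tau$, so is $v$, uniformly in $x$. Continuity in $C^{2,\alpha}$ follows by interpolation.

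If $D^2v$ is bounded on a finite interval $[0,T)$, then \eqref{eq:entropy}, \eqref{eq:schauder}, \eqref{eq:Zholder} and Gronwall's inequality bound $\|v\|_{C^{2,\alpha'}}$ and $[Z]_{C^{\alpha'}}$ there. The contraction argument can then be restarted near $T$ with a fixed step, and the solution extends beyond $T$.
\end{proof}

The next lemma is a differential form of policy improvement \cite[Proposition 3.3]{FW}.

\begin{lemma}\label{lem:improve}
A regular solution is nondecreasing in $\tau$. If $d=3$ and $T\le1$, then
\[
\sup_{\tau\le T}\|\varsigma\,\partial_\tau v\|_{C^1}\le C_\varsigma\|\mathcal J+U_4^2\|_* .
\]
\end{lemma}

\begin{proof}
Take difference quotients in $\tau$ in \eqref{eq:v} and use Lemma \ref{lem:sampler}. Then $\phi=\partial_\tau v$ is the bounded strong solution of
\[
\varsigma\partial_\tau\phi=\tilde a:D^2\phi-\phi+\mathcal J+e^{-2\tau}U_4^2,\qquad\varsigma\phi(0)=0 .
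\]
The maximum principle gives $\phi\ge0$. For $\varsigma>0$, extend $\phi$ by zero to $\tau<0$. The estimate follows from \eqref{eq:Lp} and the parabolic Sobolev embedding, since $6>d+2$.
\end{proof}

\section{Construction of the Diffusion Coefficient}\label{sec:construction}

From now on $d=3$. Write $r=|z|$ and $\hat z=z/r$, and let $\langle\cdot\rangle$ denote the average over a sphere centered at the origin. We use the spherical harmonics
\[
Y_2(\be)=3\be_3^2-1,\qquad Y_3(\be)=\be_1\be_2\be_3,\qquad\be\in\mathbb S^2,
\]
for which $\langle Y_2\rangle=\langle Y_3\rangle=0$ and $\langle Y_2^2\rangle=4/5$. Fix a smooth nondecreasing function $\Theta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

The parameters are chosen in the following order:
\[
\theta\le10^{-3}\text{ small},\quad\eta\text{ small},\quad N\text{ large},\quad\lambda_0\text{ small},\quad\Lambda\text{ large},\quad\ell_0\text{ small}.
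\]
The matrix $a$ depends on $\theta$ and $N$. The last two parameters enter only the initial policy, and may depend on $\lambda\le\lambda_0$ and $\varsigma$. Constants in $O_0(\cdot)$ depend on none of the parameters. Constants $C$ and those in $O(\cdot)$ may depend on $\theta$, and $C_N$ may also depend on $N$. The symbol $o(1)$ refers to $N\to\infty$. We set
\[
\nu=N^{-4},\qquad\kappa=\theta\nu .
\]

\subsection{The inner region}

Choose a smooth nondecreasing $\omega_0$ that vanishes on $[0,1]$, is positive on $(1,\infty)$, equals $3/2$ for large $r$, and satisfies $r\omega_0'\le1/20$. Choose a smooth nondecreasing $\chi_0$ with $\chi_0(r)=r$ on $[0,2]$ that is constant on $[3,\infty)$. Put $\chi(r)=\chi_0(r)(1-\Theta(r/r_b))$.

We fix $r_b$ so large that $\omega_0=3/2$ on $[r_b,\infty)$ and that the solution of
\[
\bar r'=\omega_0(\bar r)\bar r+e^{2s}\chi'(\bar r),\qquad\bar r(s)=\tfrac12e^{2s}\ \text{ for }s\le0,
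\]
has positive derivative and tends to infinity. This is possible. With $\chi_0$ in place of $\chi$, the derivative is positive and eventually $\bar r=ce^{3s/2}$. During one unit of time after $\bar r$ reaches $r_b$, the cutoff adds a term $O_0(r_b^{1/3})$, while the main term is $\frac32\bar r$. So $\bar r$ passes $2r_b$ within that time.

Let $r_0=3r_b$, and let $\zeta\ge0$ be a nonzero smooth function supported in $(2r_b,r_0)$. Define
\[
\Phi_0(z)=\int_0^r\omega_0(r')r'\,dr'+\theta\zeta(r)Y_3(\hat z),\qquad\Xi(z)=\chi(r)\hat z .
\]
On the unit ball $\Phi_0=0$ and $\Xi(z)=z$. For $\be\in\mathbb S^2$ and a measurable function $\gamma$ with $|\gamma|\le\eta$, consider
\begin{equation}\label{eq:model}
z'=\nabla\Phi_0(z)+(1+\gamma(s))e^{2s}\,\nabla(\be\cdot\Xi)(z),\qquad z(-\infty)=0 .
\end{equation}

\begin{lemma}\label{lem:exit}
The solution of \eqref{eq:model} first reaches $\{r=r_0\}$, transversally, in a direction $\be+O_0(\theta)$ and at a time
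\begin{equation}\label{eq:exit}
s_*(\be)-\frac12\int\mathsf k(s,\be)\gamma(s)\,ds+O(\eta^2).
\end{equation}
Here $s_*$ is smooth, $|\mathsf k(s,\be)|\le Ce^{2s}\mathbf 1_{s\le s_*(\be)}$ and $\int\mathsf k(s,\be)\,ds=1$. Moreover $c_3:=30\langle Y_3e^{-2s_*}\rangle>0$.
\end{lemma}

\begin{proof}
Let first $\gamma=0$. The solution equals $\bar r(s)\be$ until $r=2r_b$. After that, $r'=\frac32r+\theta\zeta'(r)Y_3(\hat z)$ and $\hat z'=O_0(\theta)$. So it reaches $r_0$ at the time
\[
s_*(\be)=s_0-\theta Y_3(\be)\int\frac{4\zeta'(r)}{9r^2}\,dr+O_0(\theta^2),
\]
with $s_0$ independent of $\be$ and $\theta$. The integral is positive by integration by parts, so $c_3>0$ for small $\theta$.

In general $z(0)=\be\int_{-\infty}^0(1+\gamma)e^{2s}ds$, and on bounded time intervals the solution depends smoothly on $\gamma\in L^\infty$. Near $r=r_0$ the equation is autonomous and the crossing is transversal. Hence the hitting time and direction are smooth functions of $\gamma$ near $0$. The direction changes by $O(\eta)$, which is at most $\theta$. Taylor's formula gives \eqref{eq:exit}, and the linearized equation gives the bound on $\mathsf k$. A constant $\gamma$ amounts to a shift of time and changes the hitting time by $-\frac12\ln(1+\gamma)$. Therefore $\int\mathsf k\,ds=1$.
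\end{proof}

\subsection{The outer region}

Let $r_1=e^{3\sqrt N/2}$, $r_2=e^{N+\sqrt N/2}$ and $r_3=r_2/\nu$. Choose a smooth function $\omega$, nonincreasing on $[r_1,\infty)$, with
\[
\omega=\omega_0\ \text{ on }[0,r_1],\qquad\omega=1\ \text{ on }[2r_1,r_2/2],\qquad\omega=r_2/r\ \text{ on }[2r_2,\infty).
\]
Define $\epsilon_1=\nu^2/r_2^2$, so that $\epsilon_1r_2r_3=\nu$, and
\[
\Phi(z)=\Big(\int_0^r\omega(r')r'\,dr'+\theta\zeta(r)Y_3(\hat z)+\frac58\theta\,r_2r_3\,\Theta\Big(\frac r{r_3}\Big)Y_2(\hat z)\Big)\Big(1-\Theta\Big(\frac{\theta r}{10r_3}\Big)\Big).
\]
Then $\Phi\in C_c^\infty(\R^3)$, $\Phi=\Phi_0$ on $B_{r_1}$, and
\begin{equation}\label{eq:Phi}
\epsilon_1|\Phi|\le C\nu,\qquad|\nabla\Phi|\le Cr_2,\qquad D^2\Phi\preceq1.6\,I .
\end{equation}
For the last bound, the Hessian of the radial part has eigenvalues $\omega$ and $\omega+r\omega'$, which are at most $1.55$. The $Y_3$ term adds $O_0(\theta)$, and for $r\ge r_3$ the whole Hessian is $O(\nu)$.

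Let $\phi_Q$ be the flow of $\nabla\Phi$ at time $Q$, and put $\mathcal U(Q,\be)=\Phi(\phi_Q(r_0\be))$.

\begin{lemma}\label{lem:outer}
There are $A\in[C^{-1}e^{\sqrt N},Ce^{\sqrt N}]$ and $Q_3=1/\nu+O(N)$ such that, for $0\le Q\le6/\kappa$,
\begin{gather}
|\mathcal U|\le C\min\big\{e^{3Q},\,Ae^{2Q},\,Ae^{2N}(1+(Q-N)_+)\big\},\label{eq:U1}\\
\mathcal U=(1+o(1))Ae^{2Q}\quad\text{if }2\sqrt N\le Q\le N-\sqrt N,\label{eq:U2}\\
\epsilon_1|\partial_Q\mathcal U|\le C\nu^2,\qquad\epsilon_1|\nabla_\be\,\mathcal U|\le C\nu,\label{eq:U3}\\
\epsilon_1\mathcal U(Q,\be)=\mathcal U_0(Q)+\tfrac54\kappa\,\Theta\big(1+\nu(Q-Q_3)\big)Y_2(\be)+O_0(\theta\kappa),\label{eq:U4}
\end{gather}
where $\mathcal U_0$ does not depend on $\be$.
\end{lemma}

\begin{proof}
Between $r_0$ and $r_3$ the flow is radial, with $r'=\omega r$. Thus $r=r_0e^{3Q/2}$ until $Q=\sqrt N+O(1)$. After a bounded transition time, $r^2/2=Ae^{2Q}$ until $Q=N+O(1)$. This defines $A$. In the latter range $\Phi=r^2/2+O(e^{3\sqrt N})$, which gives \eqref{eq:U2}. Also $\partial_Q\mathcal U=|\nabla\Phi|^2\le Cr_2^2\le CAe^{2N}$. This proves \eqref{eq:U1} and the first part of \eqref{eq:U3}.

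The radius $r_3$ is reached at a time $Q_3=1/\nu+O(N)$, and until then $\mathcal U$ does not depend on $\be$. Afterwards use the variables $\bar z=z/r_3$ and $\varrho=1+\nu(Q-Q_3)\le1+6/\theta$. While $|\bar z|\le10/\theta$, the point $\bar z(\varrho)$ follows the gradient of
\[
\Phi_*(\bar z)=|\bar z|+\tfrac58\theta\,\Theta(|\bar z|)Y_2(\hat z),
\]
and $\epsilon_1\Phi=\nu\Phi_*+\text{const}$. This flow does not involve $N$, which gives the second part of \eqref{eq:U3}. Its angular velocity is $O_0(\theta/|\bar z|^2)$, and its radial velocity is $1+\frac58\theta\Theta'(|\bar z|)Y_2(\hat z)$. Since $\Theta'$ is supported in $[1,2]$,
\[
\hat z=\be+O_0(\theta),\qquad|\bar z|=\varrho+\tfrac58\theta\,\Theta(\varrho)Y_2(\be)+O_0(\theta^2),
\]
uniformly in $\varrho$. In particular $|\bar z|<10/\theta$. Substituting into $\Phi_*$ gives \eqref{eq:U4}.
\end{proof}

Put $\epsilon_2=1/(c_3AN)$, and define
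\begin{equation}\label{eq:a}
a(z)=I+\begin{pmatrix}0&\frac12\epsilon_2\Xi_3&\frac12\epsilon_2\Xi_2\\[2pt]\frac12\epsilon_2\Xi_3&0&\frac12\epsilon_2\Xi_1\\[2pt]\frac12\epsilon_2\Xi_2&\frac12\epsilon_2\Xi_1&\epsilon_1\Phi\end{pmatrix}.
\end{equation}
For large $N$ we have $\epsilon_1,\epsilon_2\le\nu^2$ and $\|a-I\|_\infty\le C\nu$, so Assumption \ref{ass:model} holds. With $\bD=(\partial_{23},\partial_{13},\partial_{12})$,
\[
a(z):D^2v=\Delta v+\epsilon_1\Phi(z)\,p+\epsilon_2\,\Xi(z)\cdot\xi,\qquad p:=v_{33},\quad\xi:=\bD v .
\]

Let $\mathcal G$ be the group of the four diagonal orthogonal matrices with determinant one. Then $a(\mathsf gz)=\mathsf ga(z)\mathsf g^\top$ for $\mathsf g\in\mathcal G$. The only invariant monomials of degree two and three are $x_i^2$ and $x_1x_2x_3$. Hence, if $\phi$ is $\mathcal G$-invariant, then
\begin{equation}\label{eq:sym}
\bD\phi(0)=0,\qquad D(\bD\phi)(0)=\phi_{123}(0)\,I,
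\end{equation}
whenever $\phi$ is $C^2$, respectively $C^3$, near the origin.

\section{Blow-up Analysis}\label{sec:blowup}

\subsection{Rescaled variables and the initial policy}

Let $m=p(\tau,0)$. As long as the solution is regular and $m>0$, introduce a new time and rescaled Hessian entries by
\[
t=\epsilon_1\int_0^\tau m,\qquad P=\frac pm,\qquad\psi=\frac{\epsilon_2\,\xi}{\epsilon_1m}.
\]
Then \eqref{eq:Z} reads $dZ=\mathsf b(t,x,Z)\,dt-Z\,d\tau+\sqrt{2\lambda}\,dB_\tau$, where
\[
\mathsf b(t,x,z)=P(t,x)\nabla\Phi(z)+\nabla_z\big(\psi(t,x)\cdot\Xi(z)\big).
\]
Define a length $\ell(t)$ and a rescaled state $y=x/\ell(t)$ by
\begin{equation}\label{eq:ell}
-\frac{\dot\ell}\ell=2+\frac{2\gamma}N,\qquad\gamma(t)=\psi_1\big(t,(\ell(t),0,0)\big)-1,\qquad\ell(0)=\ell_0 .
\end{equation}
Any solution provided by Peano's theorem will do. We shall show that $\psi$ stays close to $y$ for bounded $y$.

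To define the initial policy we prescribe an artificial past. Put $S=\max s_*+2$ and $y_*=3e^{2S}$. For $t<0$, set
\[
\gamma=0,\qquad\ell=\ell_0e^{-2t},\qquad P=(1+|y|^2)^{-\kappa/2},\qquad\psi=y\big(1-\Theta(|y|/2y_*)\big).
\]
For negative and positive times, let $z(t,x)$ be the noiseless trajectory
\[
\dot z=\mathsf b(t,x,z),\qquad z(-\infty,x)=0,
\]
and take $\underline U=z(0,\cdot)$. For $|x|\le\ell_0$ this equals $x/2\ell_0$. For $x=\ell_0e^{2s}\be$ with $s\ge0$, it is the value at time $s$ of the solution of an ordinary differential equation with parameter $\be$. The vector field of that equation and all its derivatives decay exponentially in $s$. Hence $\underline U\in C_b^\infty$ and $|\underline U|\le C_N$.

Next fix $q\in C_c^\infty(\R^3)$, even in each variable, with $q=x_3^2/2$ on $B_2$. Put $c_q=1+\|(1-\Delta)q\|_\infty$, and define $U_4>0$ by
\[
\tfrac12U_4^2=\Lambda\big(c_q-(1-\Delta)q\big)\ge\Lambda .
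\]
The map $\underline U$ commutes with $\mathcal G$ and $U_4$ is invariant, so $v^\tau$ is $\mathcal G$-invariant by uniqueness. With $\Gamma(x)=e^{-|x|}/(4\pi|x|)$, equation \eqref{eq:v} becomes
\begin{equation}\label{eq:rep}
\begin{gathered}
v=\Lambda(q-c_q)+\Gamma*h,\qquad h=\epsilon_1p\,\E\Phi(Z)+\epsilon_2\,\xi\cdot\E\Xi(Z)+g,\\
g=-\varsigma\partial_\tau v-E+\tfrac12(1-e^{-2\tau})U_4^2 .
\end{gathered}
\end{equation}

We measure functions near $x$ on the scale $R=R(t,x)=\max\{\ell(t),\min\{|x|,1\}\}$, by
\[
[F]_x=\sup_{0<|x'-x|\le R/2}\frac{|F(x')-F(x)|}{(|x'-x|/R)^\alpha},\qquad\|F\|_x=\sup_{|x'-x|\le R/2}|F(x')|+[F]_x .
\]
Let $w(t,x)=\max\{1,|y|\}^{-\kappa/2}+\ell^{\kappa/2}\mathbf 1_{t\ge0}$. We shall propagate the following bounds for all $x$.
\begin{enumerate}
\item[(B1)] $|\gamma|\le\eta$, and $\|\psi-(1+\gamma)y\|_x\le1/N$ if $|y|\le y_*$.
\item[(B2)] $|P-1|\le N^{-2}$ if $|y|\le e^{4N}$, and $P\ge\frac12$ if $|y|\le e^{20/\nu}$.
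\item[(B3)] $-N\nu w\le P\le4w$, \ $[P]_x\le N\nu w$, \ and $\|\psi\|_x\le w/\epsilon_1$.
\item[(B4)] If $t\ge0$, then $\|(p,\xi)\|_x\le N\Lambda R^{-1.2\kappa}$ and $m\ge\frac12\Lambda\ell^{-0.9\kappa}$.
\end{enumerate}
They hold for $t<0$ by inspection. In Sections \ref{sec:samplers} and \ref{sec:hessian} we fix $t_1\ge0$ and assume that the solution is regular up to $t_1$ and that (B1)--(B4) hold for all $t<t_1$. For $t_1=0$ this is no assumption. We then derive strictly better bounds at $t_1$.

If $|y|\ge1$, let $t_x\le t$ be the time at which $\ell(t_x)=|x|$, and put $s=t-t_x$. By \eqref{eq:ell}, (B1) and (B4),
\begin{equation}\label{eq:basic}
|y|=\exp\Big(2s+\frac2N\int_{t-s}^t\gamma\Big),\qquad\int_{t_x}^tw\,dt'\le\frac3{2\kappa},\qquad\tau\le T_0:=C_N\ell_0^{0.9\kappa}.
\end{equation}

\subsection{Motion of the samplers}\label{sec:samplers}

\begin{lemma}\label{lem:det}
For $t\le t_1$ the following hold.
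\begin{enumerate}
\item[(a)] If $|y|\le\frac32$, then $|z|\le0.9$. If $|y|\ge1$, then $|\Phi(z)|\le C\min\{|y|^{3/2},A|y|e^{-(s-N)_+}\}$.
\item[(b)] $\epsilon_1\|\Phi(z)\|_x\le C\nu$ and $\|\Xi(z)\|_x\le C\mathbf 1_{|y|\le y_*}$. If $|y|\le4y_*$, then $\|\Phi(z)\|_x\le C$.
\item[(c)] If $3\sqrt N\le s\le N-2\sqrt N$, then
\[
\frac{\Phi(z)}{A|y|}=e^{-2s_*(\hat x)}\Big(1+\int\mathsf k(s',\hat x)\gamma(t-s+s')\,ds'-\frac2N\int_{t-s}^t\gamma\Big)+O(\eta^2)+o(1).
\]
\item[(d)] For $\ell\le\rho\le1$, the number $\varkappa(\rho)=\epsilon_1\langle Y_2\Phi(z)\rangle_{|x|=\rho}$ lies in $[-0.05\kappa,1.05\kappa]$. It is at least $0.95\kappa$ if $\rho\ge\ell e^{20/\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (The inner region).} Since $\psi(t,0)=0$ by \eqref{eq:sym}, (B1) gives
\begin{equation}\label{eq:psi}
|\psi-(1+\gamma)y|\le C|y|^\alpha/N\qquad\text{for }|y|\le y_* .
\end{equation}
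In the unit ball $\dot z=\psi$. So $|z|\le\frac12(1+\eta)|y|+o(1)\le0.9$ while $|y|\le\frac32$.

By \eqref{eq:basic}, \eqref{eq:psi}, (B2) and Gronwall's inequality, for $s\le S$ the trajectory is within $o(1)$ of the solution of \eqref{eq:model} with $\be=\hat x$ and perturbation $\gamma(t_x+\cdot)$. Thus, once $s\ge S-\frac12$, it has reached a point $r_0\be_x$ at a time $t_x^*\le t_x+S-1$. Here $\be_x=\hat x+O_0(\theta)$, and $t_x^*-t_x$ is given by \eqref{eq:exit} up to $o(1)$.

\emph{Step 2 (The outer region).} Put $Q(t,x)=\int_{t_x^*}^tP(t',x)\,dt'$. Since $\Xi=0$ for $r\ge2r_b$,
\begin{equation}\label{eq:flow}
z=\phi_Q(r_0\be_x),\qquad\Phi(z)=\mathcal U(Q,\be_x)
\end{equation}
as long as $Q\ge0$. By (B2), $Q$ increases until $|y|=e^{20/\nu}$, and by then it exceeds $4/\nu$. By (B3) and \eqref{eq:basic}, it can later decrease by at most $CN$, and it never exceeds $6/\kappa$. So \eqref{eq:flow} holds at all times after $t_x^*$, and $Q\ge3/\nu$ when $|y|\ge e^{20/\nu}$.

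For $s\le N$, (B2) gives $Q=t-t_x^*+O(1/N)$, and $|y|$ is comparable to $e^{2s}$. For $s\ge N$ we have $Q\le N+C+8(s-N)$ and $|y|\ge C^{-1}e^{2N+1.5(s-N)}$. Now (a) follows from \eqref{eq:U1}. In the range of (c), \eqref{eq:U2} and \eqref{eq:basic} give
\[
\frac{\Phi(z)}{A|y|}=(1+o(1))\exp\Big(-2(t_x^*-t_x)-\frac2N\int_{t-s}^t\gamma\Big).
\]
Inserting \eqref{eq:exit} and expanding the exponential proves (c).

\emph{Step 3 (Dependence on the state).} Fix $x'$ with $|x'-x|\le R(t,x)/2$, and use primes for its trajectory. At times up to $t$, put
\begin{equation}\label{eq:delta}
\delta=\big(|x'-x|/R(\cdot,x)\big)^\alpha .
\end{equation}
This function is nondecreasing, and $\dot\delta\ge1.75\,\delta$ while $|y|\le1$. In that period both trajectories lie in the unit ball and $|\dot z-\dot z'|\le C\delta$, so $|z-z'|\le C\delta$. By (B1), (B3) and Gronwall's inequality, this bound persists until $t_x+S$.

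If $t\ge t_x+S$, then $|x'-x|\le|x|/2$, so $|t_{x'}-t_x|<\frac12$. At time $t_x+S$ both trajectories therefore lie in an annulus $r_0\le r\le C$, on which $(Q,\be)$ are smooth coordinates. Using (B3) and \eqref{eq:basic},
\[
|\be_x-\be_{x'}|\le C\delta,\qquad|Q-Q'|\le\Big(C+N\nu\int_{t_x}^tw\Big)\delta\le CN\delta .
\]
When $|y|\le4y_*$, the middle expression is at most $C\delta$. Since $|y|>y_*$ implies $s>S$, part (b) follows from \eqref{eq:Phi}, \eqref{eq:U3} and \eqref{eq:flow}.

For (d), if $\rho\le y_*\ell$, then $\varkappa(\rho)=O(\epsilon_1)$. Otherwise $Q$ oscillates by at most $CN$ on the sphere $|x|=\rho$. Replacing it by one of its values $\bar Q$ changes $\epsilon_1\mathcal U$ by $O(N\nu^2)=o(\kappa)$. Then \eqref{eq:U4} gives
\[
\varkappa(\rho)=\kappa\big[\Theta(1+\nu(\bar Q-Q_3))+O_0(\theta)+o(1)\big].
\]
The term $\Theta$ equals one when $\bar Q\ge3/\nu$.
\end{proof}

Next we restore the noise. With a small fixed probability, the samplers near the origin leave the unit ball too early. We must show that these samples do not create scales smaller than $\ell$. This is the purpose of the bound $D^2\Phi\preceq1.6\,I$, since $1.6<2\alpha$.

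\begin{lemma}\label{lem:noise}
For $0\le t\le t_1$ and all $x$,
\[
\|\E\Phi(Z)-\Phi(z)\|_x+\|\E\Xi(Z)-\Xi(z)\|_x\le\epsilon_1,\qquad\|g\|_x\le\epsilon_1\Lambda R^{-0.6\kappa}.
\]
\end{lemma}

\begin{proof}
Take $x'$ and $\delta$ as in \eqref{eq:delta}, and put $Z=z$ for negative times.

\emph{Step 1 (A bound for every sample).} The noise cancels in $Z-Z'$, and the drift $-Z\,d\tau$ is contractive. While $|y|\le1$, \eqref{eq:Phi}, \eqref{eq:psi}, (B2) and (B3) give
\[
\frac d{dt}|Z-Z'|\le(1.7+C|y|^\alpha)|Z-Z'|+C_N\delta .
\]
Here $\int|y|^\alpha dt\le C$ and $\dot\delta\ge1.75\,\delta$. In the remote past $|Z-Z'|=|y-y'|/2\le\delta$. Hence $|Z-Z'|\le C_N\delta$ in this period. Afterwards, (B3) bounds the derivative by $C_Nw(|Z-Z'|+\delta)$, and $w$ is integrable by \eqref{eq:basic}. Thus
\begin{equation}\label{eq:pathwise}
[Z]_x\le C_N\quad\text{almost surely}.
\end{equation}
The same argument gives $[z]_x\le C_N$.

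\emph{Step 2 (Typical samples).} Let $\iota=\lambda_0^{1/4}$, and take $\ell_0$ so small that $T_0\le\iota$. Consider the event
\[
\Omega=\Big\{\sqrt\lambda\,|G|+\sqrt{2\lambda}\sup_{\tau\le1}|B_\tau|\le\iota\Big\}.
\]
Its probability tends to one as $\lambda_0\to0$, uniformly in $\lambda\le\lambda_0$. On $\Omega$ we have $|Z|\le C_N$, because $\mathsf b$ has compact support in $z$. So the noise and the drift $-Z\,d\tau$ contribute at most $C_N\iota$ to the integral equation for $Z$.

While $|y|\le1$, Lemma \ref{lem:det}(a) now keeps $Z$ and $Z'$ in the unit ball, where $\mathsf b$ does not depend on $z$. Afterwards the first two $z$-derivatives of $\mathsf b$ are bounded in $\|\cdot\|_x$ by $C_Nw$. Gronwall's inequality gives $|Z-z|+|Z'-z'|\le C_N\iota$. The second difference $\Sigma=(Z-Z')-(z-z')$ vanishes at $t=0$ and satisfies
\[
|\dot\Sigma|\le C_Nw\,\mathbf 1_{|y|\ge1}\big(|\Sigma|+\iota\delta\big)+C_N\delta\,\frac{d\tau}{dt}.
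\]
So $|\Sigma|\le C_N\iota\delta$ on $\Omega$. Off $\Omega$ we use \eqref{eq:pathwise}. The left side of the first assertion is therefore at most $C_N(\iota+\mathbb P(\Omega^c))$. This is at most $\epsilon_1$ when $\lambda_0$ is small, depending only on $\theta$ and $N$.

\emph{Step 3 (The remainder $g$).} Since $R(\cdot,x)$ is nonincreasing, (B4) allows us to apply Lemma \ref{lem:sampler} at $x$ and $x'$ with $K=C_N\Lambda R(t,x)^{-1.2\kappa}$. With \eqref{eq:pathwise}, this gives $\|E\|_x\le C_{N,\lambda}\Lambda^{1/2}R^{-0.6\kappa}$. For large $\Lambda$ this is at most half of the required bound.

The same lemma gives $\mathcal J\le C_{N,\lambda}\Lambda^2\min\{|x|,1\}^{-2.4\kappa}$, which is locally in $L^6(\R^3)$. By Lemma \ref{lem:improve}, the other two terms of $g$ have $C^1$ norm at most $C_{N,\lambda,\varsigma}\Lambda^2T_0^{1/6}$. This tends to zero with $\ell_0$.
\end{proof}

\subsection{Growth and regeneration of the Hessian}\label{sec:hessian}

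In this subsection the time is $t=t_1$. We call $W:[\ell,1]\to(0,\infty)$ slowly varying if $W(\rho)\le W(\rho')\max\{\rho/\rho',\rho'/\rho\}^{1/2}$ for all $\rho,\rho'$.

\begin{lemma}\label{lem:potential}
Let $F$ be $\mathcal G$-invariant, with $\|F\|_x\le W(R(x))$ for all $x$ and a slowly varying $W$. Then, for all $x$ and with $\rho=R(x)$,
\[
\Big\|\partial_{33}(\Gamma*F)-\int_{|x'|>\rho}\Gamma_{33}F\,dx'\Big\|_x+\|\bD(\Gamma*F)\|_x\le CW(\rho).
\]
\end{lemma}

\begin{proof}
Slow variation gives $\int_{B_{4\rho}}|F|\le C\rho^3W(\rho)$. It also bounds the H\"older norm of $F$ on $B_{3\rho/4}(x)$, at scale $\rho$, by $CW(\rho)$. For $|x|\ge1$ the claim follows from the interior Schauder estimate and the exponential decay of $\Gamma$.

For $|x|\le1$, write $F=F_1+F_2$ with $F_2=\Theta(|\cdot|/2\rho)F$. The interior Schauder estimate gives $\|D^2(\Gamma*F_1)\|_x\le CW(\rho)$. On $B_{3\rho/2}$,
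\[
\rho\,|D^3(\Gamma*F_2)|\le C\rho\int_\rho^\infty W(\min\{r,1\})\,r^{-2}dr\le CW(\rho).
\]
So we may evaluate $D^2(\Gamma*F_2)$ at the origin. There $\bD(\Gamma*F_2)=0$ by \eqref{eq:sym}, and $\partial_{33}(\Gamma*F_2)$ differs from the stated integral by $O(W(\rho))$.
\end{proof}

\begin{proposition}[Growth]\label{prop:growth}
At time $t_1$, the bounds {\rm(B2)--(B4)} hold with strictly better constants. Moreover,
\begin{equation}\label{eq:p}
0.8\,\Lambda R^{-0.9\kappa}\le p\le1.2\,\Lambda R^{-1.1\kappa}\qquad\text{for }|x|\le1 .
\end{equation}
\end{proposition}

\begin{proof}
For $\ell\le\rho\le1$, put $\bar p(\rho)=\Lambda+\int_{|x|>\rho}\Gamma_{33}h\,dx$ and
\[
W(\rho)=\max\Big\{\Lambda\rho^{-0.6\kappa},\ \sup_x\|(p,\xi)\|_x\min\Big\{\frac\rho{R(x)},\frac{R(x)}\rho\Big\}^{1/2}\Big\}.
\]
This function is finite by Proposition \ref{prop:local}, and it is slowly varying. Lemmas \ref{lem:det}(b) and \ref{lem:noise} give $\|h\|_x\le C\nu W(R)$. Hence $|\rho\bar p'(\rho)|\le C\nu W(\rho)$. By \eqref{eq:rep} and Lemma \ref{lem:potential},
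\begin{equation}\label{eq:close}
\|p-\bar p(R(x))\|_x+\|\xi\|_x\le C\nu W(R(x))+C\Lambda\mathbf 1_{|x|>1}.
\end{equation}
It follows that, for all $x$ and $\rho$,
\[
\|(p,\xi)\|_x\le|\bar p(\rho)|+C\Lambda+C\nu W(\rho)\max\{\rho/R(x),R(x)/\rho\}^{1/2}.
\]
Insert this in the definition of $W$ and absorb the last term. We obtain
\begin{equation}\label{eq:W}
W(\rho)\le C\big(|\bar p(\rho)|+\Lambda\rho^{-0.6\kappa}\big).
\end{equation}
Since $|\bar p(1)-\Lambda|\le C\nu W(1)$, we have in particular $\bar p(1)=\Lambda(1+O(\nu))$.

For $|x|\le1$ we have $\Gamma_{33}=Y_2(\hat x)/(4\pi|x|^3)+O(1/|x|)$. On $|x|=\rho$, \eqref{eq:close} and Lemma \ref{lem:noise} give $h=\epsilon_1\Phi(z)\bar p(\rho)+O(\nu^2W(\rho))$. Therefore
\[
-\rho\,\bar p'(\rho)=\varkappa(\rho)\,\bar p(\rho)+O\big((\nu^2+\nu\rho^2)W(\rho)\big).
\]
We integrate inward from $\rho=1$. As long as $\bar p\ge\frac12\Lambda\rho^{-0.6\kappa}$, \eqref{eq:W} gives $W\le C\bar p$, so
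\begin{equation}\label{eq:log}
-\rho\,(\ln\bar p)'=\varkappa(\rho)+O(\nu^2+\nu\rho^2).
\end{equation}
The exceptional range in Lemma \ref{lem:det}(d) has logarithmic length $20/\nu$. It lowers the integral of $\varkappa\,d\rho/\rho$ by at most $20\theta\le0.02$. Hence
\begin{equation}\label{eq:ratio}
0.9\,(\rho'/\rho)^{0.9\kappa}\le\bar p(\rho)/\bar p(\rho')\le1.1\,(\rho'/\rho)^{1.1\kappa},\qquad\rho\le\rho'\le1 .
\end{equation}
With $\rho'=1$ this improves the assumed lower bound on $\bar p$. So \eqref{eq:log} and \eqref{eq:ratio} hold on all of $[\ell,1]$.

For $|x|\le1$, \eqref{eq:close} now gives $p=\bar p(R)(1+O(\nu))$ and $[p]_x+\|\xi\|_x\le C\nu\bar p(R)$. This proves \eqref{eq:p}, and shows that $P=(1+O(\nu))\bar p(R)/\bar p(\ell)$. Take $\ell_0\le e^{-21/\nu}$, so that the regions in (B2) lie in $B_1$. By \eqref{eq:log}, $|P-1|\le CN\nu=CN^{-3}$ for $|y|\le e^{4N}$. By \eqref{eq:ratio}, $P\ge\frac34$ for $|y|\le e^{20/\nu}$. On $B_1$ we also have
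\[
0<P\le2w,\qquad[P]_x+\epsilon_1\|\psi\|_x\le C\nu w .
\]
For $|x|>1$ we have $\|(p,\xi)\|_x\le C\Lambda$. So $\|P\|_x+\epsilon_1\|\psi\|_x\le C\ell^{0.9\kappa}\le\nu w$ when $\ell_0$ is small. Finally $\|(p,\xi)\|_x\le C\Lambda R^{-1.1\kappa}$ everywhere. For large $N$ these bounds improve (B2)--(B4).
\end{proof}

\begin{proposition}[Regeneration]\label{prop:regen}
At time $t_1$ we have $|\gamma|\le\frac34\eta$, and $\|\psi-(1+\gamma)y\|_x\le1/(2N)$ for $|y|\le y_*$.
\end{proposition}

\begin{proof}
On $B_2$, \eqref{eq:rep} gives $\psi=\epsilon_2\bD(\Gamma*F)$ with
\[
F=\frac h{\epsilon_1m}=P\,\Phi(z)+\psi\cdot\Xi(z)+\hat g .
\]
Here $\|\hat g\|_x\le C$, by Lemma \ref{lem:noise} and Proposition \ref{prop:growth}. Let $\Psi=\sup_{|y|\le y_*}\|\psi\|_x<\infty$, and write $F=F_1+F_2$ with $F_2=\Theta(|y|/2y_*)F$.

By Lemma \ref{lem:det}(b) and the Schauder estimate, $F_1$ contributes at most $C\epsilon_2(1+\Psi)$ to $\|\psi\|_x$ for $|y|\le y_*$. By Lemma \ref{lem:det}(a), $|F_2|\le C|y|^{3/2}$. Since $|D^4\Gamma|\le C|x|^{-5}$, the second $y$-derivatives of $\bD(\Gamma*F_2)$ are bounded by $C$ on $|y|\le\frac32y_*$. Taylor's formula and \eqref{eq:sym} give
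\begin{equation}\label{eq:linear}
\|\psi-\mathsf cy\|_x\le C\epsilon_2(1+\Psi)\quad\text{for }|y|\le y_*,\qquad\mathsf c=-\epsilon_2\ell\int\Gamma_{123}F_2\,dx .
\end{equation}

We compute $\mathsf c$. We have
\[
-\Gamma_{123}=\frac{15\,Y_3(\hat x)}{4\pi|x|^4}+O\big(\min\{|x|^{-2},|x|^{-4}\}\big).
\]
Since $|F_2|\le C_N$, the error term contributes at most $C_N\ell_0$, which we make smaller than $1/N$. The term $\hat g$ and the region $|y|\le4y_*$ contribute $O(\epsilon_2)$. As $\epsilon_2=1/(c_3AN)$,
\[
\mathsf c=\frac{15}{c_3N}\int_{4y_*}^\infty\Big\langle Y_3\,P\,\frac{\Phi(z)}{A|y|}\Big\rangle\frac{d|y|}{|y|}+o(1).
\]
By \eqref{eq:basic}, $d|y|/|y|=(2+o(1))\,ds$. By Lemma \ref{lem:det}(a), the values of $s$ outside $[3\sqrt N,N-2\sqrt N]$ contribute $O(N^{-1/2})$. Inside this interval $P=1+o(1)$, and we insert Lemma \ref{lem:det}(c).

A shift by $s'$ changes the average of $\gamma(t-s)$ over this interval by $O(|s'|/N)$. Also $\int\mathsf k\,ds'=1$ and $\int|s'\mathsf k|\,ds'\le C$. By the definition of $c_3$,
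\begin{align*}
\mathsf c&=1+\frac1N\int_0^N\Big(\gamma(t-s)-\frac2N\int_{t-s}^t\gamma\Big)ds+O(\eta^2)+o(1)\\
&=1+\frac1N\int_0^N\Big(\frac{2s}N-1\Big)\gamma(t-s)\,ds+O(\eta^2)+o(1).
\end{align*}
The last kernel has $L^1$ norm $\frac12$. This is the reason for the factor $2/N$ in \eqref{eq:ell}. Hence $|\mathsf c-1|\le\frac23\eta$ for small $\eta$ and large $N$.

Now \eqref{eq:linear} gives $\Psi\le C+C\epsilon_2(1+\Psi)$, so $\Psi\le C$. Evaluating \eqref{eq:linear} at $y=(1,0,0)$ gives $1+\gamma(t_1)=\mathsf c+O(\epsilon_2)$. Both claims follow, since $\epsilon_2=o(1/N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Propositions \ref{prop:growth} and \ref{prop:regen} with $t_1=0$ show that $m(0)>0$ and that (B1)--(B4) hold at $t=0$ with better constants. By Proposition \ref{prop:local}, the quantities in these bounds are uniformly continuous in $(t,x)$ on compact intervals of nonnegative times. So whenever the bounds hold with better constants, they remain true a little longer.

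Let $t_*>0$ be the supremum of the times up to which the solution is regular and (B1)--(B4) hold. Suppose that $t_*<\infty$. Then $\ell\ge\ell_0e^{-3t_*}$, so $h$ is bounded in $C^\alpha$ by (B4) and Lemmas \ref{lem:det} and \ref{lem:noise}. By \eqref{eq:rep}, $D^2v$ is bounded, and the solution extends beyond $t_*$ by Proposition \ref{prop:local}. The two propositions with $t_1=t_*$ then extend (B1)--(B4) beyond $t_*$, a contradiction. Thus $t_*=\infty$.

As $t\to\infty$, $\ell$ tends to zero. By \eqref{eq:basic}, $\tau$ increases to a limit $T_*\le T_0$, which is as small as we wish. By \eqref{eq:p},
\[
m\ge0.8\,\Lambda\ell^{-0.9\kappa},\qquad T_*-\tau=\int_t^\infty\frac{dt'}{\epsilon_1m}\ge c\,\ell^{1.1\kappa}.
\]
Hence $m\ge c(T_*-\tau)^{-9/11}$. Also $\epsilon_1\int_0^{T_*}m\,d\tau=t_*=\infty$. This proves (i). By uniqueness, there is no regular solution on $[0,T_*]$.

By Lemma \ref{lem:improve}, $v^\tau$ is nondecreasing. Since $E\ge0$ and $\frac12e^{-2\tau}U_4^2\ge\Lambda/2$, the maximum principle gives $v^\tau\le-\Lambda/2$. In the original variables this implies $v^\tau\le V-1$, if $\Lambda\ge2\beta$. Away from the origin $h$ is locally bounded in $C^\alpha$, uniformly in time, so $v^\tau$ converges there in $C^2_{\rm loc}$. Letting $\ell\to0$ in \eqref{eq:p} proves (ii).

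For $x\ne0$ the Hessian in \eqref{eq:Z} stays bounded up to $T_*$, so $\tilde a^\tau(x)$ converges. By Lemmas \ref{lem:det}(d) and \ref{lem:noise}, the limit satisfies $\langle Y_2\tilde a_{33}\rangle_{|x|=\rho}\ge0.9\kappa$ for every $\rho\in(0,1]$, where $\tilde a_{33}$ is the last diagonal entry. If it had a limit at the origin, these averages would tend to zero. This proves (iii).

For $d>3$, extend $a$ by an identity block and let $U$ depend only on $\underline x$. The three-dimensional solution then solves the $d$-dimensional system, and it is the only regular solution by Proposition \ref{prop:local}. Since $\|a-I\|_\infty\le CN^{-4}$, the normalization in Section \ref{sec:iteration} completes the proof. \qed

\section{Examples and Consequences}\label{sec:examples}

Let $a$, $U$ and $T_*$ be as in Theorem \ref{thm:main}.

\subsection{A state-independent initial policy}

The dependence on the state can be moved from the initial policy to the coefficients.

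\begin{corollary}
Consider the problem with zero drift, diffusion matrix $a(u+U(x))$ and reward $-\frac12|u+U(x)|^2$. Its value function is constant. The iteration started from $\pi_0=\mathcal N(0,\lambda I)$ at every state blows up at time $T_*$, as described in Theorem \ref{thm:main}.
\end{corollary}

\begin{proof}
At each state, the translation $u\mapsto u+U(x)$ preserves entropy and maps the Langevin dynamics of this problem to \eqref{eq:policy}. The two iterations have the same value iterates.
\end{proof}

\subsection{Adaptive step sizes}

Step sizes for Langevin algorithms are usually limited by the Lipschitz constant of the drift, which here is at most $C(1+\|D^2v\|_\infty)$. It is therefore natural to run both updates at the speed $\mathsf h=(1+\|D^2v^\tau\|_\infty)^{-1}$. That is, one multiplies the generator of \eqref{eq:policy} and the right side of \eqref{eq:value} by $\mathsf h$. This removes the finite-time blow-up, but does not give convergence to the optimum.

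\begin{corollary}
For the data of Theorem \ref{thm:main}, the normalized iteration has a unique regular solution on every bounded time interval. Its values increase to a limit that is at most $V-1$ at every state.
\end{corollary}

\begin{proof}
Solutions of the two systems correspond under the time change $\bar\tau=\int_0^\tau(1+\|D^2v\|_\infty)$. By Theorem \ref{thm:main}(i), this maps $[0,T_*)$ onto $[0,\infty)$. The limit is the function $v^{T_*}$ of part (ii).
\end{proof}

\subsection{Comparison with the global existence statement}\label{sec:FW}

Proposition 4.8 of \cite{FW} asserts the existence of a global solution whose value iterates are uniformly bounded in a space $C_b^{2,\alpha}$. As printed, its hypotheses ask that $\nabla_u\mathbf H$ be both bounded in $u$ (Assumption 2.2 there) and quadratically dissipative (Assumption 4.2(ii)). These are incompatible, so the statement has content only if a confining term such as $-|u|^2/2$ is allowed in the reward.

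With that reading, our model satisfies the hypotheses. It is smooth and uniformly elliptic, $V$ is finite, and $u\cdot\nabla_u\mathbf H\le-|u|^2+C|D^2v|$. A Gaussian policy with mean in $C_b^\infty$ belongs to the density class used there. By Theorem \ref{thm:main} with $\varsigma=1$, the conclusion fails.

The step that cannot be continued is the invariance of that density class. Its H\"older constant in the state depends on the H\"older norm of the Langevin drift, and this norm depends in turn, through the Hessian, on the same constant. The estimate closes for short times, as in Proposition \ref{prop:local}. For $d\ge3$, global regularity with controlled diffusion requires a further structural hypothesis or a change in the algorithm.

\end{document}
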